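# FALSE CONVERGENCE OF NEWTON'S METHOD ON SMOOTH CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT :** Auslender and Crouzeix introduced the convex functions whose stationary sequences are all minimizing. The proximal and gradient methods are now known to converge without this property. We show that Newton's method can fail without it, even when the function attains its minimum and has a bounded, Lipschitz continuous Hessian. On $\mathbb R^2$ the failure occurs with the Armijo rule, from an open set of starting points. On $\mathbb R^3$ it occurs along Newton steps which tend to zero, are exact line minimizers and pass the trust-region test.

We then find the exact safeguard among power laws, for convex functions of at least three variables with bounded and Lipschitz continuous Hessian. Newton's method with Armijo steps and regularization of order $\|\nabla f\|^\delta$ minimizes all of them if and only if $\delta\le 1/2$. The trust-region Newton method with radius capped at order $\|\nabla f\|^\alpha$ does so if and only if $\alpha\ge 1/2$.

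## I INTRODUCTION

Let $\mathcal S_N$ be the class of convex $C^2$ functions on $\mathbb R^N$ whose Hessian is bounded and Lipschitz continuous. For a convex function $f$ we write $m=\inf f$. A sequence $\{x_n\}$ is *minimizing* if $f(x_n)\to m$, and *stationary* if $\nabla f(x_n)\to0$.

Global convergence theorems usually deliver stationarity. This is enough when the level sets are bounded, but not in general. The standard example is Rockafellar's function

$$(t,v)\mapsto v^2/t\qquad(t>0).\tag{1.1}$$

Along the parabola $v=\sqrt t$ its value is $1$ and its gradient tends to zero, while its minimum is $0$. Auslender and Crouzeix [2] therefore introduced the class $\mathcal F$ of convex functions for which every stationary sequence is minimizing. They used it to prove the convergence of two proximal-type algorithms with unbounded iterates. See [1], [7], [18] for related work.

It later appeared that the basic first-order methods do not need the class $\mathcal F$. The proximal method [10] minimizes every closed proper convex function. The gradient method with the Armijo rule [13] minimizes every differentiable one, and related descent methods behave similarly [19]. One may then suspect that a sound algorithm never follows a bad stationary sequence. We show that Newton's method can follow one, under its classical globalizations, and we determine what prevents this.

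1. There is a function in $\mathcal S_2$, attaining its minimum, on which Newton's method with the Armijo rule is stationary but not minimizing from an open set of starting points (Theorem 3.1). Near the iterates it is an explicit algebraic modification of (1.1). The steps in this example are unbounded.

2. There is a function in $\mathcal S_3$, attaining its minimum, with a stationary non-minimizing Newton sequence whose steps tend to zero. Each step is the exact minimizer on its line, and the ratio of actual to predicted decrease tends to $1$ (Theorem 3.2). The usual line searches and trust regions accept such steps.

3. For a convex function with Lipschitz Hessian, regularized Newton steps with sufficient decrease cannot converge falsely if their undamped length is $O(\|\nabla f\|^{1/2})$ (Theorem 3.4). On $\mathcal S_N$ with $N\ge3$, the exponent $1/2$ is the exact threshold, both for regularization and for trust regions (Theorem 3.5).

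The closest earlier examples known to us are those of Jarre and Toint [11]. There, Newton's method with line search converges to a non-stationary point of a strictly convex function. The gradient test detects that failure and a trust region removes it. Neither is true of the failure in Theorem 3.2. The counterexamples of Bolte and Pauwels [3] concern the behaviour of iterates on coercive functions. The idea of defeating many line searches at once, by making the unit step exact, is borrowed from nonconvex examples such as that of Dai [5].

Regularization of order $\|\nabla f\|$ was proposed for convex problems in [14] and [17], and lies on the wrong side of the threshold. For the order $\|\nabla f\|^{1/2}$, Mishchenko [15] and Doikov and Nesterov [6] proved $O(1/n^2)$ estimates which involve the diameter of a level set. Estimates without this diameter are known for other second-order methods, which use extragradient steps [16].

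Section II constructs the functions and Section III studies the algorithms. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $e_1$ for the first basis vector. The word "derivatives" refers to orders $\ge1$. The notation $A\asymp B$ means that $A/B$ stays between two positive constants.

## II A FAMILY OF BADLY BEHAVED FUNCTIONS

We start from a function like (1.1) and fold it slightly along a curve. On this curve the values decrease to $1$, whereas the minimum is $1/2$. The fold will hold the iterates near the curve.

Two smoothing devices are needed. Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. For $p<1$, let $[t]^p$ be the function on $\mathbb R$ which equals $t^p$ for $t\ge1$ and has second derivative $\chi(t)p(p-1)t^{p-2}$. It is affine for $t\le1/2$ and its derivatives are bounded. For $p\le0$ it is positive, convex and nonincreasing. For $0<p<1$ it is concave. In that case it is also positive on $[0,\infty)$, because $[t]^p-t^p$ is convex there, vanishes for $t\geq1$, and is not identically zero.

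Next, let $\Theta_c$ be a mollification of $r\mapsto\max(r,c)$. It is convex, nondecreasing and $C^\infty$, equal to $c$ for $r\le c-1/8$ and to $r$ for $r\ge c+1/8$.

**Lemma 2.1** Let $0<\theta<1$ and $q=1/(1-\theta)$. There is a convex $C^\infty$ function $P(t,\beta)$ on $\mathbb R^2$, nondecreasing in $\beta$ and with bounded derivatives, such that:

a) $P\ge1/2$, with equality when $\beta\le0\le t$;

b) $P=(\beta/t^\theta)^q$ when $t$ is large and $\beta/t^\theta$ is close to $1$;

c) each derivative of $P$ is $O(t^{-\theta})$ on $\{\beta\le2t^\theta\}$ as $t\to+\infty$.

**Proof** Let $W(t)=[t]^\theta$. The convex set $\{\beta\le W(t)\}$ contains the origin in its interior. Its gauge $j$ is convex, nondecreasing in $\beta$, and zero when $\beta\le0\le t$. Where $j>0$, it solves $jW(t/j)=\beta$. Since $W(s)-sW'(s)\ge W(0)>0$, the implicit function theorem shows that $j$ is $C^\infty$ there. Set $P=\Theta_{1/2}\circ j$. This function is convex and $C^\infty$, and a) holds.

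It remains to study $j$ on $\{j\ge3/8\}$. Where $t/j\le0$, it is linear. The part $0\le t/j\le1$ lies in the cone over a compact arc of $\{j=1\}$, so the derivatives are bounded there by homogeneity. Where $t/j\ge1$, that is $0<\beta\le t$, we have

$$j=\beta^q/t^{q-1}=(\beta/t^\theta)^q .$$

This gives b). In this last part the derivatives of order $k$ are $O\big((\beta/t)^{q-1}\beta^{1-k}\big)$, and $\beta\ge j\ge3/8$. They are therefore bounded. They also satisfy c), since $(1-\theta)(q-1)=\theta$. □

Call *crease* a convex, positively homogeneous $C^\infty$ function $B(y,u,w)$, defined for $w>0$, such that

$$\partial_yB\ge1,\qquad \partial_wB\ge0,\qquad \|D^kB\|\le C_k\max(w,B)^{1-k}\quad(k\ge1).\tag{2.1}$$

The variable $u$ may be absent, and is then omitted in all that follows. Choose a crease and parameters $0<\eta<\theta<1$, $K>0$ and $\omega\in\{0,\theta/2\}$. Set

$$V(t)=[t]^\theta+K[t]^{\theta-\eta},\qquad w(t)=[t]^{-\omega},$$

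$$f(t,v,u)=P(t,\beta),\qquad \beta=V(t)+B\big(v-V(t),\,u,\,w(t)\big).\tag{2.2}$$

The position of $x=(t,v,u)$ across the fold is measured by

$$\zeta(x)=\Big(\frac{v-V(t)}{w(t)},\ \frac u{w(t)}\Big).$$

We also put $b(y,u)=B(y,u,1)$ and $\tau=\tau(t)=t^{-\theta-\omega}$.

**Proposition 2.2** The function $f$ is convex and $C^\infty$, and attains its minimum $m=1/2$. Its derivatives of orders $1,2,3$ are bounded. If $\omega=0$, so are those of every order. When $t\to+\infty$ with $\zeta$ bounded, we eventually have

$$f=\big(1+Kt^{-\eta}+\tau\,b(\zeta)\big)^q,\qquad \|\nabla f\|\asymp t^{-\theta}.\tag{2.3}$$

In particular $f\notin\mathcal F$.

**Proof** The function $\tilde B=B-y$ is convex, and nondecreasing in $y$ and $w$. The functions $v-V(t)$ and $w(t)$ are convex. Hence $\beta=v+\tilde B(v-V(t),u,w(t))$ is convex, and so is $f$. Since $\beta\to-\infty$ as $v\to-\infty$, Lemma 2.1 a) gives the minimum.

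Put $r=\max(w,B)$. By (2.1), the derivatives of order $k$ of $\beta$ are $O(1+r^{1-k})$. Thus the derivatives of $f$ of each order are bounded wherever $r$ is bounded away from $0$. This covers the case $\omega=0$.

Let $\omega=\theta/2$ and let $r$ be small. Then $t$ is large and $\beta\le V(t)+1\le2t^\theta$. By Lemma 2.1 c), the derivatives of $P$ at $(t,\beta)$ are $O(t^{-\theta})=O(w^2)$. In the derivatives of $f$ of order at most $3$, they are multiplied by factors $O(w^{-2})$. These derivatives are therefore bounded.

The formula in (2.3) follows from Lemma 2.1 b). It gives $\partial_vf\ge ct^{-\theta}$ with $c>0$. The upper bound on $\|\nabla f\|$ follows from Lemma 2.1 c). □

We now magnify $f$ near the fold. For large $t$ and a length $a>0$, define the affine chart

$$X(T,Y,Z)=\big(t+aT,\ \ V(t)+V'(t)aT+w(t)Y,\ \ w(t)Z\big).$$

A point $x$ with first coordinate $t$ is $X(0,\zeta(x))$. Put

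$$h=1+Kt^{-\eta},\qquad U=qh^{q-1}\tau,\qquad \Lambda=\frac{K\eta\,a\,t^{-1-\eta}}{\tau},\qquad G=\frac{f\circ X-h^q}{U}.\tag{2.4}$$

Thus $G$ is $f$ read in the chart, with values measured in the unit $U$.

**Lemma 2.3** Let $t\to+\infty$, and let $a$ vary so that $\theta(1-\theta)a^2/(t^2\tau)\to\kappa<\infty$. Then

$$\zeta\circ X=(Y+\tfrac12\kappa T^2,\ Z)+o(1),\qquad G=-\Lambda T+b(Y+\tfrac12\kappa T^2,\ Z)+o(1),$$

where the errors tend to $0$ in $C^2$ on compact sets.

**Proof** Since $a^2/(t^2\tau)$ is bounded, we have

$$a/t\to0,\qquad \Lambda a/t=O(t^{-\eta}),\qquad \tau\Lambda^2=O(t^{-2\eta}).\tag{2.5}$$

The ratios $w(t+aT)/w(t)$ and $\tau(t+aT)/\tau(t)$ therefore tend to $1$ in $C^2$. Moreover $-a^2V''(t+aT)/w(t)\to\kappa$. This proves the first assertion.

Next, in $C^2$,

$$K(t+aT)^{-\eta}=Kt^{-\eta}-\tau\Lambda T+O(\tau\Lambda a/t).$$

By (2.3), $f\circ X=(h+\tau R)^q$ with $R=-\Lambda T+b(Y+\frac12\kappa T^2,Z)+o(1)$. Taylor's formula gives $G-R=O\big(\tau(1+\Lambda)^2\big)$ in $C^2$, and this tends to $0$ by (2.5). □

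**Example A** On $\mathbb R^2$, take

$$\theta=\tfrac12,\qquad\eta=\tfrac14,\qquad\omega=0,\qquad K=5\sqrt2,\qquad B(y,w)=\tfrac12\big(7y+5\sqrt{y^2+w^2}\big).$$

The conditions (2.1) are immediate. Near the fold, for large $t$,

$$f(t,v)=\frac{\big(V(t)+b(v-V(t))\big)^2}{t},\qquad V(t)=t^{1/2}+5\sqrt2\,t^{1/4},\qquad b(y)=\frac{7y+5\sqrt{1+y^2}}2 .$$

**Example B** On $\mathbb R^3$, take $\omega=\theta/2$ and $K=1$, so that $\tau=t^{-3\theta/2}$. The numbers $\theta$ and $\eta$ will be chosen later. Let $\psi$ be an even convex $C^\infty$ function with $\psi(s)=|s|$ for $|s|\ge1$. Define

$$\varrho=\tfrac14\big(y+w+\sqrt{y^2+u^2+w^2}\big),\qquad p=\varrho\,\psi(u/\varrho),$$

$$B=2y+4p+2w+\sqrt{w^2+(y+p-w)^2+(p-w)^2}.\tag{2.6}$$

Let us check that $B$ is a crease. The function $\varrho\psi(u/\varrho)$ is convex in $(u,\varrho)$. It is nondecreasing in $\varrho$, because $\psi(s)-s\psi'(s)\ge0$. Hence $p$ is convex in $(y,u,w)$ and nondecreasing in $y$ and $w$. As a function of $(y,p,w)$, the expression (2.6) is convex, with partial derivatives at least $1$, $4-\sqrt2$ and $2-\sqrt3$. This gives the convexity of $B$ and the first two conditions of (2.1).

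By homogeneity, the third condition need only be checked where $\max(w,B)=1$. There $(y,p,w)$ stays away from the origin, so it is enough to bound the derivatives of $p$. If $|u|>\varrho$, then $p=|u|$ is locally linear. If $|u|\le\varrho$, then $y\le2\varrho$, $p\le\varrho$ and $w\le4\varrho$, so $\max(w,B)\le C\varrho$ by monotonicity. Thus $\varrho$, and with it $\|(y,u,w)\|$, is bounded below. The derivatives of $p$ are again bounded.

The function $b$ is even in $u$. Near $(0,1)$ we have $\varrho<|u|$, so that

$$b(y,u)=2y+4u+2+\sqrt{1+(y+u-1)^2+(u-1)^2}.$$

At $(0,1)$ this gives

$$\nabla b=(2,4),\qquad \nabla^2b=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad D^3b=0 .$$

The Newton map $\mathcal N(\zeta)=\zeta-\nabla^2b(\zeta)^{-1}\nabla b(\zeta)$ therefore exchanges the points $\zeta_\pm=(0,\pm1)$, and its derivative vanishes at both. At these two points,

$$-\langle\nabla b(\zeta),\mathcal N(\zeta)-\zeta\rangle=\langle\nabla b(\mathcal N(\zeta)),\mathcal N(\zeta)-\zeta\rangle=8.\tag{2.7}$$

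Let $D$ be the union of two closed discs of equal radius centred at $\zeta_\pm$. We take them so small that the following hold on $D$:

- $\nabla^2b$ is positive definite;
- $\|\mathcal N(\zeta)-\zeta_\mp\|\le\frac12\|\zeta-\zeta_\pm\|$ on the disc centred at $\zeta_\pm$;
- both expressions in (2.7) lie in $[7,9]$.

Put $\Omega(t_*)=\{x: t\ge t_*,\ \zeta(x)\in D\}$. This set has nonempty interior.

**Lemma 2.4** In Example B, let $\nu$ satisfy

$$1+\eta-\tfrac32\theta\ \le\ \nu\ <\ 1-\tfrac34\theta .\tag{2.8}$$

Consider points $x$ with $\zeta=\zeta(x)\in D$ and $t\to+\infty$, and lengths $a\asymp t^\nu$. Put

$$\lambda=U\Lambda/a^2=qh^{q-1}\eta\,t^{-1-\eta}/a.\tag{2.9}$$

Let $E$ be $I$ or $e_1e_1^{\mathsf T}$, and let $g=\nabla f(x)+o(t^{-1-\eta})e_1$. Then, for large $t$, the matrix $\nabla^2f(x)+\lambda E$ is positive definite, and $d=-(\nabla^2f(x)+\lambda E)^{-1}g$ satisfies

$$x+d=X\big(1+o(1),\ \mathcal N(\zeta)+o(1)\big),\qquad \zeta(x+d)=\mathcal N(\zeta)+o(1),\qquad \|d\|/a\to1,\tag{2.10}$$

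uniformly in $\zeta$ and $a$.

**Proof** By the right inequality in (2.8), Lemma 2.3 applies with $\kappa=0$. It applies to every admissible choice of $a$, hence uniformly. By the left inequality, $\Lambda$ is bounded away from $0$. Since $\Lambda w/a=\eta t^{\theta-1-\eta}\to0$, we also have $w/a\to0$.

In the chart, and in the unit $U$, the quadratic form of $\lambda E$ is

$$\Lambda T^2\qquad\text{or}\qquad\Lambda\Big[T^2+\big(V'(t)T+\tfrac waY\big)^2+\big(\tfrac waZ\big)^2\Big].$$

In both cases the equation for $d$ has, in the chart, the matrix

$$\operatorname{diag}\big(\Lambda(1+o(1)),\ \nabla^2b(\zeta)\big)+o(1).$$

This matrix is positive definite for large $t$. The right-hand side is $\big(\Lambda(1+o(1)),\ -\nabla b(\zeta)+o(1)\big)$. Dividing the first row by $\Lambda$, we find the solution $(1,\mathcal N(\zeta)-\zeta)+o(1)$. This gives (2.10). □

**Remark** If $t_*$ is large, such a step maps $\Omega(t_*)$ into itself and increases $t$ by at least $a/2$. Along any infinite sequence of such steps we therefore have $t_n\to\infty$ and $t_{n+1}/t_n\to1$. By the contraction property of $\mathcal N$, the points $\zeta(x_n)$ approach $\zeta_+$ and $\zeta_-$ alternately. By (2.3),

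$$\nabla f(x_n)\to0,\qquad f(x_n)\to1>m.\tag{2.11}$$

## III CONVERGENCE OF NEWTON-TYPE ALGORITHMS

In this section $g_n$ and $H_n$ denote the gradient and the Hessian at $x_n$ of the function being minimized. An algorithm stops if $g_n=0$, and we consider only infinite runs. The Newton step is $d_n=-H_n^{-1}g_n$. For any step $d_n$, the ratio of actual to predicted decrease is

$$\rho_n=\frac{f(x_n)-f(x_n+d_n)}{-\langle g_n,d_n\rangle-\frac12\langle H_nd_n,d_n\rangle}.$$

For the Newton step the denominator equals $\frac12|\langle g_n,d_n\rangle|$. The Armijo rule with constant $\sigma\in(0,1)$ selects the largest $\xi_n\in\{1,\frac12,\frac14,\dots\}$ such that $x_{n+1}=x_n+\xi_nd_n$ satisfies

$$f(x_n)-f(x_{n+1})\ge-\sigma\xi_n\langle g_n,d_n\rangle.\tag{3.1}$$

### 3.1 Newton's method in the plane

**Theorem 3.1** Let $f$ be the function of Example A, whose minimum is $1/2$, and let $\varepsilon\in(0,1/3)$. There is a nonempty open set of starting points from which the Newton sequence $x_{n+1}=x_n+d_n$ is well defined, with $H_n$ positive definite, $g_n\to0$ and $f(x_n)\downarrow1$. Moreover the ratios

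$$\frac{f(x_n)-f(x_{n+1})}{|\langle g_n,d_n\rangle|},\qquad \frac{\langle g_{n+1},d_n\rangle}{\langle g_n,d_n\rangle},\qquad \frac{\|d_{n+1}\|}{\|d_n\|}$$

stay within $\varepsilon$ of $2/3$, $1/3$ and $1$ respectively.

**Proof** Take $a=2t^{3/4}$ in Lemma 2.3. Then $\kappa=1$ and $\Lambda=5/\sqrt2$, and $G$ converges in $C^2$ to

$$G_\infty(T,Y)=-\Lambda T+b(Y+\tfrac12T^2).$$

At $(0,y)$, the gradient of $G_\infty$ is $(-\Lambda,b'(y))$ and its Hessian is the positive definite matrix $\operatorname{diag}(b'(y),b''(y))$. The Newton step is affine invariant. In the chart it is therefore $(\Lambda/b',-b'/b'')+o(1)$. It changes $y=\zeta(x)$ into $\varphi(y)+o(1)$, where

$$\varphi(y)=y-\frac{b'(y)}{b''(y)}+\frac{\Lambda^2}{2b'(y)^2}.$$

At $\bar y=-3/4$ we have $b'=2$, $b''=32/25$ and $b'''=1152/625$. Hence

$$\varphi(\bar y)=\bar y-\frac{25}{16}+\frac{25}{16}=\bar y,\qquad \varphi'(\bar y)=\frac{b'b'''}{(b'')^2}-\frac{\Lambda^2b''}{(b')^3}=\frac94-2=\frac14 .$$

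Let $J$ be a small open interval centred at $\bar y$ on which $|\varphi'|\le1/2$. For large $t_*$, the Newton step maps the open set $\{t>t_*,\ \zeta\in J\}$ into itself, and increases $t$ by an amount $\asymp t^{3/4}$. Thus $t_n\to\infty$, and (2.3) gives $g_n\to0$ and $f(x_n)\to1$.

For $G_\infty$ at $(0,\bar y)$, the step is $(\Lambda/2,-25/16)$. The decrease is $25/4$. The derivative along the step is $-75/8$ at its start and $-25/8$ at its end. Finally $\|d_n\|/a=\Lambda/b'(y_n)+o(1)$ and $t_{n+1}/t_n=1+o(1)$. The three estimates follow by taking $J$ small and then $t_*$ large. The first one shows that $f(x_n)$ decreases. □

**Remark** These sequences are generated by the Armijo rule for any $\sigma<2/3$, if $\varepsilon$ is small enough. They also satisfy the strong Wolfe condition with any given constant larger than $1/3$. The dimension is minimal, since every convex function of one variable belongs to $\mathcal F$.

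### 3.2 Newton's method with short and exact steps

The steps of Theorem 3.1 are long, and they are not exact line minimizers. With one more variable both features disappear.

**Theorem 3.2** There exist a convex $C^\infty$ function $\tilde f$ on $\mathbb R^3$, with bounded derivatives of orders $1,2,3$ and attaining its minimum $3/4$, and a Newton sequence $x_{n+1}=x_n+d_n$ for $\tilde f$, such that:

a) $H_n$ is positive definite, and $x_{n+1}$ is the unique minimizer of $\tilde f$ on the line $x_n+\mathbb Rd_n$;

b) $\|d_n\|\to0$ and $\rho_n\to1$;

c) $g_n\to0$ and $\tilde f(x_n)\downarrow1$.

**Proof** Let $f$ be the function of Example B with $\theta=9/10$ and $\eta=3/10$, and let $\nu=-1/20$. Then (2.8) holds, with equality on the left. We first construct the sequence, and then modify $f$ so that it becomes a Newton sequence.

1) Put $\hat g(x)=\nabla f(x)-t^{-7/5}e_1$. Let $x\in\Omega(t_*)$, with $t_*$ large. Let $a$ range over the lengths for which $\Lambda\in[4,16]$. Then $a\asymp t^{-1/20}$, and the number (2.9) satisfies $\lambda\asymp t^{-5/4}$. Since $7/5>1+\eta$, Lemma 2.4 applies to

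$$d=-\big(\nabla^2f(x)+\lambda e_1e_1^{\mathsf T}\big)^{-1}\hat g(x).$$

We have $at^{-7/5}=o(U)$. Hence Lemma 2.3 and (2.10) give

$$U^{-1}\langle\hat g(x+d),d\rangle=-\Lambda+\langle\nabla b(\mathcal N(\zeta)),\mathcal N(\zeta)-\zeta\rangle+o(1).\tag{3.2}$$

This is positive for $\Lambda=4$ and negative for $\Lambda=16$. By continuity it vanishes for some $a$.

Starting in $\Omega(t_*)$ and making this choice at each step, we obtain $x_n$, $d_n$ and $\lambda_n$ with

$$\langle\hat g(x_{n+1}),d_n\rangle=0,\qquad \|d_n\|\asymp t_{n+1}-t_n\asymp t_n^{-1/20},\qquad\lambda_n\asymp t_n^{-5/4}.\tag{3.3}$$

The remark after Lemma 2.4 applies. By (2.7) and (3.2), the chosen values $\Lambda_n$ tend to $8$. Using (2.7) again, and $b(\zeta_+)=b(\zeta_-)$, we obtain

$$-U_n^{-1}\langle\hat g(x_n),d_n\rangle\to16,\qquad U_n^{-1}\big(f(x_n)-f(x_{n+1})\big)\to8.\tag{3.4}$$

2) We construct a convex function $S(t)$ with $S'(t_n)=-t_n^{-7/5}$ and $S''(t_n)=\lambda_n$. Let $\phi\ge0$ be a $C^\infty$ function on $[0,\infty)$, with compact support and integral $1$, equal to $1$ near $0$. Put

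$$\varepsilon_n=t_n^{-7/5}-t_{n+1}^{-7/5}\asymp t_n^{-49/20}.$$

On $[t_n,t_{n+1}]$ define

$$S''(t)=\lambda_n\,\phi\Big(\frac{2\lambda_n(t-t_n)}{\varepsilon_n}\Big)+\lambda_{n+1}\,\phi\Big(\frac{2\lambda_{n+1}(t_{n+1}-t)}{\varepsilon_n}\Big).$$

For $t\le t_0$ put $S''(t)=\lambda_0\phi(t_0-t)$.

The two bumps on $[t_n,t_{n+1}]$ have width $O(t_n^{-6/5})$. For large $t_*$ this is less than half the length of the interval. Hence $S''$ equals $\lambda_n$ near $t_n$, is $C^\infty$, and has integral $\varepsilon_n$ over $[t_n,t_{n+1}]$. It is bounded, and so is $S'''$, because $\lambda_n^2/\varepsilon_n\asymp t_n^{-1/20}$.

Choose $S'(t_0)=-t_0^{-7/5}$. Then $S'(t_n)=-t_n^{-7/5}$ for all $n$. The function $S'$ is negative and bounded, and it is $O(t^{-7/5})$ at $+\infty$. We may therefore normalize $S(+\infty)=0$.

3) At $x_n$, the convex function $f+S$ has gradient $\hat g(x_n)$ and positive definite Hessian $\nabla^2f(x_n)+\lambda_ne_1e_1^{\mathsf T}$. So $\{x_n\}$ is its Newton sequence, and (3.3) gives a) and $\|d_n\|\to0$. Since $S(t_n)-S(t_{n+1})=o(U_n)$, (3.4) gives $\rho_n\to1$. Property c) follows from a) and (2.11).

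Finally set $\tilde f=\Theta_{3/4}\circ(f+S)$. This changes nothing near the points $x_n$, where $f+S\ge1$. It preserves convexity and the bounds on the derivatives. Since $\inf(f+S)=1/2$, the minimum $3/4$ is attained. □

**Remark** Started at $x_n$ with $n$ large, each of the following versions of Newton's method generates the rest of this sequence:

- exact line search;
- a line search which first tries the unit step and tests the Armijo, Goldstein or Wolfe conditions with $\sigma<1/2$, with or without a fixed maximal step length;
- a trust-region method, with any initial radius, which takes the Newton step when it is feasible and does not reduce the radius when $\rho_n$ is close to $1$.

A method which keeps the angle between $d_n$ and $-g_n$ uniformly acute is not covered. That angle tends to $\pi/2$ in this example.

### 3.3 Regularization and trust regions

We now consider two families of safeguarded methods. In both, $c>0$ is a fixed constant.

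**Method $R_\delta$** ($\delta\ge0$). Solve $(H_n+c\|g_n\|^\delta I)d_n=-g_n$, and choose the step size by the Armijo rule.

**Method $T_\alpha$** ($\alpha\ge0$). Fix $\Delta_0>0$ and $0<\sigma\le\sigma'<1$. Let $d_n$ minimize $\langle g_n,d\rangle+\frac12\langle H_nd,d\rangle$ on the ball of radius

$$r_n=\min\big(\Delta_n,\ c\min(1,\|g_n\|)^\alpha\big).$$

If $\rho_n<\sigma$, set $x_{n+1}=x_n$ and $\Delta_{n+1}=r_n/2$. Otherwise set $x_{n+1}=x_n+d_n$, with $\Delta_{n+1}=2r_n$ if $\rho_n\ge\sigma'$ and $\Delta_{n+1}=r_n$ if not.

The method $T_0$ is the classical trust-region Newton method [4] with maximal radius $c$. Radii of order $\|g_n\|$ and $\|g_n\|^{1/2}$ appear in [8] and [12]. We first recall what the standard arguments give.

**Proposition 3.3** Let $f\in\mathcal S_N$, and suppose that $f(x_n)$ is bounded below. Then $g_n\to0$ for $R_\delta$ with $\delta\le2$, and $\liminf\|g_n\|=0$ for every $T_\alpha$. Consequently these methods minimize every $f\in\mathcal S_N\cap\mathcal F$.

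**Proof** Let $L>0$ bound the Hessian and let $M$ be its Lipschitz constant.

For $R_\delta$, put $\lambda_n=c\|g_n\|^\delta$. We have

$$-\langle g_n,d_n\rangle\ge\lambda_n\|d_n\|^2,\qquad-\langle g_n,d_n\rangle\ge\|g_n\|^2/(L+\lambda_n).$$

The first inequality gives $\xi_n\ge\min(1,(1-\sigma)\lambda_n/L)$. By the second, each step with $\|g_n\|\ge\varepsilon$ then decreases $f$ by at least a fixed positive amount. There are only finitely many such steps.

For $T_\alpha$, suppose that $\|g_n\|\ge\varepsilon$ for all $n$. The predicted decrease is at least $\frac12\varepsilon\min(r_n,\varepsilon/L)$, and differs from the actual one by at most $Mr_n^3/6$. So every step with small enough radius is accepted, and $\inf r_n>0$. Infinitely many steps are then accepted, each with at least a fixed decrease. This is a contradiction.

The last assertion follows because $f(x_n)$ is nonincreasing. □

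#### 3.3.1 A bound on the steps which replaces the class $\mathcal F$

**Theorem 3.4** Let $f$ be a convex $C^2$ function on $\mathbb R^N$ with Lipschitz continuous Hessian. Let $x_{n+1}=x_n+\xi_nd_n$, with $0\le\xi_n\le1$, satisfy (3.1) for some $\sigma>0$. Suppose that, for some $\lambda_n\ge0$ and some constant $C>0$,

$$(H_n+\lambda_nI)d_n=-g_n,\qquad \|d_n\|\le C\|g_n\|^{1/2}.\tag{3.5}$$

If $\liminf\|g_n\|=0$, then $\{x_n\}$ is minimizing.

**Proof** Let $M$ be the Lipschitz constant of the Hessian. Put

$$s_n=\xi_nd_n,\qquad\gamma_n=\|g_n\|,\qquad\pi_n=-\langle g_n,s_n\rangle,\qquad z_n=g_{n+1}-g_n-H_ns_n .$$

From (3.5) we obtain

$$\lambda_n\|d_n\|\,\|s_n\|\le\pi_n,\qquad\lambda_n\|d_n\|\le\gamma_n,\qquad\gamma_{n+1}\le(1-\xi_n)\gamma_n+\xi_n\lambda_n\|d_n\|+\|z_n\|.\tag{3.6}$$

1) Besides the usual bound $\|z_n\|\le\frac12M\|s_n\|^2$, convexity gives

$$\|z_n\|^2\le4M\|s_n\|\,\pi_n.\tag{3.7}$$

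To see this, consider the nonnegative function

$$\Phi(x)=f(x+s_n)-f(x)-\langle\nabla f(x),s_n\rangle .$$

Its gradient is $\int_0^1\big(\nabla^2f(x+rs_n)-\nabla^2f(x)\big)s_n\,dr$. This gradient is Lipschitz with constant $L'=2M\|s_n\|$, and equals $z_n$ at $x_n$. A nonnegative function with $L'$-Lipschitz gradient satisfies Glaeser's inequality $\|\nabla\Phi\|^2\le2L'\Phi$ (see [9]; evaluate $\Phi$ at $x-\nabla\Phi(x)/L'$). Finally $\Phi(x_n)\le\pi_n$, since $f(x_{n+1})\le f(x_n)$. This proves (3.7).

2) We claim that, for some constant $C'$,

$$\frac{\gamma_n\|s_n\|}{2C}\le\gamma_n^{3/2}-\gamma_{n+1}^{3/2}+C'\pi_n.\tag{3.8}$$

We may assume $s_n\ne0$. Fix $\varepsilon>0$ with $\varepsilon+2C\sqrt{M\varepsilon}\le1/2$.

Suppose first that $\pi_n\le\varepsilon\gamma_n\|s_n\|$. Then $\lambda_n\|d_n\|\le\varepsilon\gamma_n$ by (3.6). By (3.7) and (3.5), $\|z_n\|\le2C\sqrt{M\varepsilon}\,\xi_n\gamma_n$. Hence $\gamma_{n+1}\le(1-\xi_n/2)\gamma_n$, and

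$$\gamma_n^{3/2}-\gamma_{n+1}^{3/2}\ge\tfrac12\xi_n\gamma_n^{3/2}\ge\frac{\gamma_n\|s_n\|}{2C}.$$

Suppose now that $\gamma_n\|s_n\|<\pi_n/\varepsilon$. Then $\|z_n\|\le2\pi_n\sqrt{M/(\varepsilon\gamma_n)}$ by (3.7). We also have $\|z_n\|\le\frac12MC^2\gamma_n$ and $\gamma_{n+1}\le\gamma_n+\|z_n\|$. Therefore

$$\gamma_{n+1}^{3/2}-\gamma_n^{3/2}\le\tfrac32(\gamma_n+\|z_n\|)^{1/2}\|z_n\|\le3\big(1+\tfrac12MC^2\big)^{1/2}(M/\varepsilon)^{1/2}\,\pi_n .$$

The left side of (3.8) is less than $\pi_n/(2C\varepsilon)$, so (3.8) holds in this case too.

3) Suppose that $\{x_n\}$ is not minimizing. Since $f(x_n)$ is nonincreasing, there are $\bar x$ and $\ell>0$ with $f(x_n)\ge f(\bar x)+\ell$ for all $n$. Then $\sum\pi_n<\infty$ by (3.1), and $\sum\gamma_n\|s_n\|<\infty$ by (3.8). By convexity,

$$\ell\le\gamma_n\|x_n-\bar x\|.\tag{3.9}$$

It follows that

$$\|x_{n+1}-\bar x\|\le\|x_n-\bar x\|\,\big(1+\gamma_n\|s_n\|/\ell\big).$$

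Thus $\{x_n\}$ is bounded. By (3.9), $\gamma_n$ is then bounded away from $0$, a contradiction. □

Arguments like step 3) are known for descent directions satisfying an angle condition (see [19]). Inequality (3.8) takes the place of that condition. It says that a step nearly orthogonal to the gradient must reduce $\|g_n\|^{3/2}$ instead of $f$.

#### 3.3.2 The exponent $1/2$ is exact

**Theorem 3.5** Let $N\ge3$, and fix any admissible values of $c,\sigma,\sigma',\Delta_0$.

a) The method $R_\delta$ is minimizing for every $f\in\mathcal S_N$ and every starting point if and only if $\delta\le1/2$.

b) The method $T_\alpha$ is minimizing for every $f\in\mathcal S_N$ and every starting point if and only if $\alpha\ge1/2$.

The "if" parts hold for all $N$. For each $\delta>1/2$, and for each $\alpha\in[0,1/2)$, there is a $C^\infty$ function in $\mathcal S_N$, attaining its minimum and depending only on the exponent and on $N$, on which the method is stationary but not minimizing from a nonempty open set of starting points.

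**Proof** 1) *Sufficiency.* If $f(x_n)\to-\infty$ there is nothing to prove. Otherwise Proposition 3.3 applies.

For $R_\delta$ with $\delta\le1/2$, the gradients are then bounded. Since $\|d_n\|\le\|g_n\|^{1-\delta}/c$, condition (3.5) holds.

For $T_\alpha$ with $\alpha\ge1/2$, the equation in (3.5) is the optimality condition of the subproblem, and $\|d_n\|\le c\|g_n\|^{1/2}$. The predicted decrease is at least $-\frac12\langle g_n,d_n\rangle$. So (3.1) holds with the constant $\sigma/2$, where $\xi_n=1$ for accepted steps and $\xi_n=0$ for rejected ones.

In both cases Theorem 3.4 gives the conclusion.

2) *Necessity.* It is enough to treat $N=3$. The steps below all have the form $-(H_n+\lambda I)^{-1}g_n$ with $\lambda>0$, so they do not move additional variables on which $f$ does not depend.

Take $f$ from Example B. For $R_\delta$ with $\delta>1/2$, choose

$$\frac2{\delta+3/2}<\theta<\min\Big(1,\frac2{\delta+3/4}\Big),\qquad \nu=\theta\delta-1-\eta .$$

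For $T_\alpha$ with $\alpha<1/2$, choose

$$\frac1{3/2-\alpha}<\theta<1,\qquad\nu=-\theta\alpha .$$

For small $\eta>0$, both inequalities in (2.8) are then strict. Hence $\Lambda\to\infty$ when $t\to\infty$ and $a\asymp t^\nu$.

Consider the step $d$ of Lemma 2.4 with $E=I$ and $g=\nabla f(x)$. Let $T=1+o(1)$ be its first coordinate in the chart. Lemma 2.3 gives

$$\frac{f(x)-f(x+d)}U=\Lambda T+O(1),\qquad\frac{-\langle g,d\rangle}U=\Lambda T+O(1),\qquad\frac{\langle\nabla^2f(x)d,d\rangle}U=O(1).$$

So the actual decrease, the predicted decrease and $-\langle g,d\rangle$ are asymptotically equal. For large $t_*$, such a step from $\Omega(t_*)$ satisfies (3.1) strictly with $\xi=1$, and has $\rho>\sigma'$. It remains to see that each method takes steps of this kind.

For $R_\delta$, (2.3) gives $\lambda=c\|\nabla f(x)\|^\delta\asymp t^{-\theta\delta}$. Defining $a$ by (2.9), we get $a\asymp t^\nu$, as required.

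For $T_\alpha$, the cap $c\min(1,\|\nabla f\|)^\alpha$ lies between $c_1t^\nu$ and $c_2t^\nu$ on $\Omega(t_*)$. Here $0<c_1\le c_2$ do not depend on the large number $t_*$, and we may take $c_1\le\Delta_0$. We show by induction that

$$x_n\in\Omega(t_*),\qquad c_1t_n^\nu\le r_n\le c_2t_n^\nu .$$

This holds for $n=0$ if $x_0\in\Omega(t_*)$, because $\nu\le0$. Assume it for $n$, and let $a$ range over $[r_n/2,2r_n]$. By (2.10) and continuity, some $a$ gives $\|d\|=r_n$. Since $(H_n+\lambda I)d=-g_n$ with $\lambda>0$, this $d$ is the unique solution of the subproblem. It is accepted, so $x_{n+1}\in\Omega(t_*)$ and $\Delta_{n+1}\ge r_n\ge c_1t_{n+1}^\nu$. This completes the induction.

For both methods, (2.11) therefore holds from every starting point in $\Omega(t_*)$. □

**Remark** The failure also has a consequence for inf-compact functions. Let $\delta>1/2$ or $\alpha<1/2$, take $f$ and $x_0$ as above, and let $x^*$ minimize $f$. Put $f_\mu=f+\frac\mu2\|x-x^*\|^2$. The steps above are unique and pass their tests strictly, so any fixed number of iterates depends continuously on $\mu$ at $\mu=0$. Hence, for every $n$, there is $\mu\in(0,1]$ for which the run on $f_\mu$ satisfies

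$$f_\mu(x_n)-\min f_\mu\ge1/4 .$$

Even on strongly convex functions, these methods thus have no rate of convergence depending only on $\|x_0-x^*\|$, the bound on the Hessian and its Lipschitz constant.

**Remark** We have not determined the critical values of $\delta$ and $\alpha$ for $N=2$.
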